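# THE CRITICAL STEP OF THE CONTINUOUS LINEARIZATION METHOD OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the continuous linearization method of order $r\ge2$ for convex programs with Lipschitz gradients and Lagrange multipliers. For constant coefficients satisfying an explicit admissibility condition, we give a variational formula for the critical value of the normalized step. Below this value all trajectories converge to solutions. Above it there is a problem, with a suitable number of variables and constraints, that has a periodic trajectory. For inadmissible coefficients no step works for all problems, except possibly when the coefficient of the second derivative equals one. The critical value is computed for $r=2$ and for a family of fourth-order methods.

**Keywords:** Linearization method, convex programming, critical step, periodic trajectory.

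## 1. INTRODUCTION

We are concerned with the problem

$$J(u)\to\inf,\qquad u\in U=\{u\in U_0:\ g_i(u)\le0,\ i=1,\dots,m\},\tag{1}$$

in which $U_0\subseteq\mathbf E^n$ is closed and convex, and $J,g_i$ are convex functions on $\mathbf E^n$ whose gradients are Lipschitz with positive constants $L,L_i$. We assume that

$$J_*=\inf_UJ>-\infty,\qquad U_*=\{u\in U:\ J(u)=J_*\}\ne\varnothing.\tag{2}$$

Continuous linearization methods for (1) were studied by Antipin [1] (second order) and by Nedić and Jaćimović [12] (third order). Nedić, Jaćimović and Antipin [13], building on [11], proved convergence of the fourth-order method. Their theorem needs sign conditions on derivatives of the coefficients and five inequalities. These force $\alpha L_0<1$, where $\alpha$ is the step and $L_0$ is the constant (6) below. Sufficient conditions are also known for second-order forward-backward systems, including large steps [4], for third-order systems [7], and for other inertial dynamics with linearized constraints [5], [10].

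We determine how large the step can be, for every order $r\ge2$. For admissible coefficients, Theorem 1 gives convergence when $\alpha L_0<a_*$, where $a_*$ depends only on the coefficients. Theorem 2 shows that $a_*$ cannot be increased if $n$ and $m$ are unrestricted. To our knowledge no exact bound was known for this method, even for $r=2$. For one fourth-order method, [13] allows $\alpha L_0<61/441$, whereas $a_*=9$.

Our convergence proof uses the stability multipliers of O'Shea [14] and Zames and Falb [15]. Tests of this kind are not necessary for stability in general [8]. However, Kharitenko and Scherer [9] proved by duality that they are exact for discrete-time Lur'e systems of unrestricted dimension, and we borrow this idea. Cycles were obtained from convex interpolation in [6]. Those results do not cover the present equation, which is in continuous time and projects onto a set that moves with the trajectory. An essential step here is to construct constraints whose linearizations sustain a prescribed periodic motion.

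## 2. THE METHOD

The method of order $r\ge2$ is the equation

$$\sum_{j=2}^r\beta_j(t)u^{(j)}+u'+u=P_{U(u)}[u-\alpha(t)J'(u)],\qquad t\ge0,\tag{3}$$

$$U(u)=\{z\in U_0:\ g_i(u)+\langle g_i'(u),z-u\rangle\le0,\ i=1,\dots,m\},\tag{4}$$

with arbitrary initial values $u(0),\dots,u^{(r-1)}(0)$. Here $P$ is the metric projection, and $\alpha(t),\beta_j(t)$ are positive continuous functions. By convexity $U\subseteq U(u)$, so the projection is defined. A *trajectory* is any $C^r$ solution on $[0,\infty)$. The method of [13] is the case $r=4$.

A vector $\lambda^*\ge0$ is a *Lagrange multiplier* if $\ell=J+\sum\lambda_i^*g_i$ has infimum $J_*$ on $U_0$. In that case

$$\ell(w)=J_*,\qquad\langle\ell'(w),z-w\rangle\ge0\qquad(w\in U_*,\ z\in U_0).\tag{5}$$

We put

$$L_0=L+2\sum_{i=1}^m\lambda_i^*L_i,\tag{6}$$

which is the constant of [13] when all $L_i=L$.

A multiplier exists under the Slater condition: $g_i(u_c)<0$ for some $u_c\in U_0$ and all $i$. This condition also makes the sets (4), and hence the right-hand side of (3), depend continuously on $u$. Peano's theorem and the growth bound in Lemma 1 then give a trajectory for all initial values. Uniqueness will not be needed.

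We shall use the following fact [2, Proposition 2.1 and Theorem 2.4]. Let $f:A\to\mathbf R$ and $G:A\to\mathbf E^n$ be given on any set $A\subseteq\mathbf E^n$. They are the values and gradients of a convex function on $\mathbf E^n$ with $M$-Lipschitz gradient if and only if

$$f(\tilde u)\ge f(u)+\langle G(u),\tilde u-u\rangle+\frac1{2M}\|G(\tilde u)-G(u)\|^2,\qquad u,\tilde u\in A.\tag{7}$$

Write $\beta_j$, without an argument, for $\lim_{t\to\infty}\beta_j(t)$, and suppose that these limits exist and are positive. With $\mathrm i$ the imaginary unit, put

$$p(\xi)=1+\xi+\sum_{j=2}^r\beta_j\xi^j,\qquad p_\omega=p(\mathrm i\omega),\qquad R(\omega)=|p_\omega|^2-\operatorname{Re}p_\omega.$$

Then $R(\omega)=(1-\beta_2)\omega^2+\dots+\beta_r^2\omega^{2r}$. We call $p$ **admissible** if all its roots have negative real parts, $\beta_2<1$, and $R(\omega)>0$ for real $\omega\ne0$. For such $p$ there is $c_0>0$ with

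$$R(\omega)\ge c_0\sum_{j=1}^r\omega^{2j}.\tag{8}$$

Let $\mathcal N$ be the set of continuous functions $\psi:\mathbf R\to\mathbf C$, $\psi(0)=0$, such that $e^{-s\psi}$ is the characteristic function of a probability measure for every $s>0$. These are the continuous negative definite functions vanishing at zero [3]. They form a convex cone which contains $\pm\mathrm i\omega$, $\omega^2$ and $1-e^{\mathrm i\omega\tau}$, $\tau\in\mathbf R$. Each of them satisfies $\operatorname{Re}\psi\ge0$ and $|\psi(\omega)|\le C(1+\omega^2)$.

For admissible $p$ define

$$a(\psi)=\inf_{\omega\ne0}\frac{4R(\omega)\,(1+\operatorname{Re}\psi(\omega))}{|p_\omega-1-\psi(\omega)|^2},\qquad a_*=\sup_{\psi\in\mathcal N}a(\psi),\qquad a_0=a(0),\tag{9}$$

where a quotient with zero denominator is $+\infty$. Thus, for $a>0$, the inequality $a\le a(\psi)$ means that

$$a\,|p_\omega-1-\psi(\omega)|^2\le4R(\omega)\,(1+\operatorname{Re}\psi(\omega)),\qquad\omega\in\mathbf R.\tag{10}$$

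The following identities hold whether or not $p$ is admissible. For $x,d,y\in\mathbf E^n$ let

$$W_a(x,d,y)=\langle d,d+x\rangle+\langle y,d\rangle+\|y\|^2/a.$$

For $x,y\in\mathbf C=\mathbf E^2$ and $d=(p_\omega-1)x$, this form becomes

$$Q_\omega(x,y)=R|x|^2+\operatorname{Re}[(p_\omega-1)x\bar y]+|y|^2/a.$$

Put $S(\omega)=R/a^2+\operatorname{Re}p_\omega/a$ and $c(\omega)=p_\omega-1+2R/a$. Substitution gives

$$Q_\omega(x,y)=R|v|^2+S|y|^2+\operatorname{Re}(c\,v\bar y),\qquad v=x-y/a.\tag{11}$$

Completing the square shows that (10) is equivalent to

$$|\psi(\omega)-c(\omega)|^2\le4R(\omega)S(\omega),\qquad\omega\in\mathbf R.\tag{12}$$

## 3. THE CONDITIONS FOR CONVERGENCE

**Theorem 1.** Assume that

1) problem (1) satisfies the assumptions of Section 1 and has a Lagrange multiplier $\lambda^*$;

2) the functions $\beta_j(t)$ have bounded variation on $[0,\infty)$, their limits are positive, and $p$ is admissible;

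3) one of the following holds:

&emsp;(a) $\alpha(t)\to\alpha_\infty>0$ and $\alpha_\infty L_0<a_*$;

&emsp;(b) $0<\alpha_0\le\alpha(t)\le\alpha_1$ and $\alpha_1L_0<a_0$.

Then for every trajectory of (3) there is $u_\infty\in U_*$ such that

$$\lim_{t\to\infty}\Big\{\|u(t)-u_\infty\|+\sum_{j=1}^r\|u^{(j)}(t)\|\Big\}=0,\qquad\int_0^\infty\sum_{j=1}^r\|u^{(j)}\|^2dt<\infty.$$

Moreover, let $z(t)$ be the right-hand side of (3), and let $\bar z(t)=\int_0^t\alpha z\big/\int_0^t\alpha\in U_0$. Then

$$|J(\bar z(t))-J_*|\le C/t,\qquad g_i(\bar z(t))\le C/t,\quad i=1,\dots,m.$$

The main case is (a). Case (b) corresponds to the classical circle criterion. It is included to cover the oscillating steps allowed in [13], and we do not claim that it is sharp.

**Lemma 1.** Let condition 1) hold, and let $w\in U_*$, $u\in\mathbf E^n$, $\alpha>0$. Put $z=P_{U(u)}[u-\alpha J'(u)]$, $d=z-u$, $x=u-w$ and $h=\ell'(u)-\ell'(w)$. Then

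$$\langle d,d+x\rangle+\alpha\big(\langle h,d\rangle+\|h\|^2/L_0\big)\le0,\qquad\|d\|\le(1+\alpha L_0)\|x\|.\tag{13}$$

**Proof.** Since $w\in U(u)$, the projection satisfies

$$\langle d+\alpha J'(u),\,z-w\rangle\le0.\tag{14}$$

Write $D_f(u,w)=f(u)-f(w)-\langle f'(w),u-w\rangle$. We have

$$\langle J'(u),z-w\rangle=\langle J'(u),d\rangle+J(u)-J_*+D_J(w,u).$$

Add to the right-hand side the nonpositive number $\sum\lambda_i^*(g_i(u)+\langle g_i'(u),d\rangle)$. By (5),

$$\begin{aligned}\langle J'(u),z-w\rangle&\ge\langle\ell'(u),d\rangle+\ell(u)-\ell(w)+D_J(w,u)\\&=\langle h,d\rangle+\langle\ell'(w),z-w\rangle+D_\ell(u,w)+D_J(w,u)\\&\ge\langle h,d\rangle+D_\ell(u,w)+D_J(w,u).\end{aligned}$$

By (7) and the Cauchy–Schwarz inequality,

$$D_\ell(u,w)+D_J(w,u)\ge\frac{\|J'(u)-J'(w)\|^2}{L}+\sum_i\lambda_i^*\frac{\|g_i'(u)-g_i'(w)\|^2}{2L_i}\ge\frac{\|h\|^2}{L_0}.$$

Together with (14), this proves the first inequality in (13). The second follows from it, because $\|h\|\le L_0\|x\|$. ∎

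For functions $x(t),y(t)$ we use the notation

$$d_\infty=x'+\sum_{j=2}^r\beta_jx^{(j)},\qquad\mathcal E=\|y\|^2+\sum_{j=1}^r\|x^{(j)}\|^2.$$

**Lemma 2.** Let $p$ be admissible and $0<a<a_*$. There is $\varepsilon>0$, depending only on $p$ and $a$, such that

$$\int_{\mathbf R}W_a(x,d_\infty,y)\,dt\ge\varepsilon\int_{\mathbf R}\mathcal E\,dt\tag{15}$$

whenever $x\in H^r(\mathbf R;\mathbf E^n)$ and $y=\phi'(x)$, where $\phi$ is convex, $\phi'$ is $a$-Lipschitz, $\phi(0)=0$ and $\phi'(0)=0$. If $a<a_0$, then (15) holds for all $x\in H^r$ and $y\in L^2$.

**Proof.** We first show that the left-hand side of (15) is nonnegative whenever (10) holds for some $\psi\in\mathcal N$.

Let $v=x-y/a$, and let the subscript $\tau$ denote the shift $t\mapsto t+\tau$. The function $\phi(x)$ is integrable, since $0\le\phi(x)\le a\|x\|^2/2$. By (7),

$$\int\langle v-v_\tau,y\rangle\,dt=\int\Big(\langle x-x_\tau,y\rangle-\frac{\|y-y_\tau\|^2}{2a}\Big)dt\ge\int\big(\phi(x)-\phi(x_\tau)\big)dt=0.$$

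Take unitary Fourier transforms of the coordinates and put $\zeta=\sum_k\hat v_k\overline{\hat y_k}$. The last inequality reads

$$\int\operatorname{Re}[(1-e^{\mathrm i\omega\tau})\zeta]\,d\omega\ge0.$$

Integrate it in $\tau$ against the probability measure with characteristic function $e^{-s\psi}$, divide by $s$, and let $s\downarrow0$. Dominated convergence applies, because $|1-e^{-s\psi}|/s\le|\psi|\le C(1+\omega^2)$ and $v,y\in H^1$. Hence $\int\operatorname{Re}(\psi\zeta)\,d\omega\ge0$. If $\psi=0$, this is trivially true for any $y\in L^2$.

For $\omega\ne0$ we have $R>0$, so $S\ge0$ by (12). Now (11) and (12) give $\sum_kQ_\omega(\hat x_k,\hat y_k)\ge\operatorname{Re}(\psi\zeta)$. Plancherel's theorem yields $\int W_a\,dt\ge0$.

To obtain the strict estimate, choose $a'>a$ and $\psi\in\mathcal N$ with $a'\le a(\psi)$, taking $\psi=0$ if $a<a_0$. Fix $\theta\in(a/a',1)$. The gradient of $\phi/\theta$ is $a'$-Lipschitz, so the first part gives $\int W_{a'}(x,d_\infty,y/\theta)\,dt\ge0$. Also,

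$$W_a(x,d_\infty,y)-\theta W_{a'}(x,d_\infty,y/\theta)=(1-\theta)\langle d_\infty,d_\infty+x\rangle+\Big(\frac1a-\frac1{\theta a'}\Big)\|y\|^2.$$

Since $\int\langle d_\infty,d_\infty+x\rangle\,dt=\int R\|\hat x\|^2d\omega$, inequality (15) follows from (8). ∎

**Proof of Theorem 1.** Fix $w\in U_*$ and use the notation of Lemma 1 along the trajectory. Then $d=x'+\sum\beta_j(t)x^{(j)}$. Put $X=(x,x',\dots,x^{(r-1)})$.

In case (a) let $a=\alpha_\infty L_0$, $\phi(x)=\alpha_\infty D_\ell(w+x,w)$ and $y=\phi'(x)=\alpha_\infty h$. In case (b) let $a=\alpha_1L_0$ and $y=\alpha(t)h$.

Let $\eta(s)$ be the sum of the variations of the $\beta_j(\cdot)$ on $[s,\infty)$, increased in case (a) by $\sup_{t\ge s}|\alpha(t)-\alpha_\infty|$. Then $\eta(s)\to0$. Up to (18), all constants are independent of $w$, $s$ and $t$.

By (13), $W_a(x,d,y)\le C\eta(s)\mathcal E$ on $[s,\infty)$. Replacing $d$ by $d_\infty$ gives

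$$W_a(x,d_\infty,y)\le C\eta(s)\mathcal E-\sum_{j=2}^r(\beta_j(t)-\beta_j)\langle x^{(j)},x\rangle.$$

We have $\langle x^{(j)},x\rangle=\langle x^{(j-1)},x\rangle'-\langle x^{(j-1)},x'\rangle$. For $2\le j\le r$ and any continuous $\delta$ of bounded variation, Stieltjes integration by parts therefore gives

$$\Big|\int_s^t\delta\,\langle x^{(j)},x\rangle\Big|\le\Big(2\max_{[s,t]}|\delta|+\operatorname{Var}_{[s,t]}\delta\Big)\Big(\max_{[s,t]}\|X\|^2+\int_s^t\mathcal E\Big).\tag{16}$$

Consequently,

$$\int_s^tW_a(x,d_\infty,y)\le C\eta(s)\Big(\max_{[s,t]}\|X\|^2+\int_s^t\mathcal E\Big).\tag{17}$$

We now extend $x|_{[s,t]}$ to a function in $H^r(\mathbf R)$ as follows.

- On $(-\infty,s-1]$ it is zero.
- On $[s-1,s]$ it is the Hermite polynomial of degree at most $2r-1$ with data $0$ at $s-1$ and $X(s)$ at $s$.
- On $[t,\infty)$ it is the solution of $p(d/dt)x=0$ with data $X(t)$. This solution decays exponentially.

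Outside $[s,t]$ put $y=\phi'(x)$ in case (a), and $y=0$ in case (b).

The integral of $W_a$ over $(-\infty,s]$ is at most $C\|X(s)\|^2$. On $[t,\infty)$ we have $d_\infty=-x$, so

$$W_a=\|y\|^2/a-\langle y,x\rangle\le0.$$

In case (a) this follows by adding the two inequalities (7) for the points $x$ and $0$.

For the extension we also have $\int_t^\infty\|x'\|^2\ge c_1\|X(t)\|^2$ with $c_1>0$. Indeed, the integral is a quadratic form in $X(t)$, and the only constant solution of $p(d/dt)x=0$ is zero. Lemma 2 and (17) now give

$$\varepsilon\int_s^t\mathcal E+\varepsilon c_1\|X(t)\|^2\le C\|X(s)\|^2+C\eta(s)\Big(\max_{[s,t]}\|X\|^2+\int_s^t\mathcal E\Big).$$

Choose $s_0$ so that $C\eta(s)\le\frac12\varepsilon\min(1,c_1)$ for $s\ge s_0$. The integral on the right is then absorbed by the one on the left. Taking for $t$ a maximum point of $\|X\|$ on $[s,T]$ bounds this maximum by $C\|X(s)\|^2$, uniformly in $T$. Returning to arbitrary $t$, we obtain for the original trajectory

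$$\sup_{t\ge s}\|X(t)\|^2+\int_s^\infty\mathcal E\le C\|X(s)\|^2,\qquad s\ge s_0,\ w\in U_*.\tag{18}$$

This proves the integral assertion and the boundedness of $u$.

Choose $t_k\to\infty$ with $\mathcal E(t_k)\to0$ and $u(t_k)\to u_\infty$. Then $d(t_k)\to0$, and passing to the limit in $z(t_k)\in U(u(t_k))$ gives $u_\infty\in U$. Since $\inf\alpha(t)>0$, inequality (14) gives $\langle J'(u_\infty),u_\infty-w\rangle\le0$. Hence $u_\infty\in U_*$.

Apply (18) with $w=u_\infty$ and $s=t_k$. Its right-hand side tends to zero, so $u(t)\to u_\infty$ and $u^{(j)}(t)\to0$ for $1\le j<r$. By (13), $d(t)\to0$, and so $u^{(r)}(t)\to0$ as well.

Finally, convexity, the Lipschitz conditions, (4) and (14) imply

$$g_i(z)\le\tfrac12L_i\|d\|^2,\qquad\alpha(t)(J(z)-J_*)\le-\langle d,x\rangle+\tfrac12\alpha(t)L\|d\|^2.$$

The integrals of the right-hand sides over $[0,t]$ are bounded, by (16) and (18). Jensen's inequality gives the upper estimates for $g_i(\bar z)$ and $J(\bar z)-J_*$. The lower estimate for $J(\bar z)-J_*$ follows from $\ell(\bar z)\ge J_*$. ∎

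## 4. THE NECESSITY OF THE CONDITIONS

**Theorem 2.** Let $\alpha,\beta_2,\dots,\beta_r$ be positive constants, and let $L>0$.

1) Suppose that $p$ is admissible and $\alpha L>a_*$, or that $R$ takes a negative value. Then for some $n,m$ there is a problem (1) for which (3) has a nonconstant periodic trajectory. In this problem $U_0=\mathbf E^n$, $J$ is strongly convex, and all gradients are $L$-Lipschitz. The solution is $0$, and $g_i(0)<0$ for all $i$. In particular, the Slater condition holds, $\lambda^*=0$ and $L_0=L$.

2) Suppose that $p$ is not admissible and $\beta_2\ne1$. Then there is a problem (1), satisfying (2) and the Slater condition, with $L_0=L$, for which (3) has a trajectory without a limit.

**Lemma 3.** Let $a>0$, and suppose that no $\psi\in\mathcal N$ satisfies (10). Then there are nonzero rationals $\omega_k$ and complex numbers $x_k,y_k$, $k=1,\dots,N$, such that, with $v_k=x_k-y_k/a$,

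$$\sum_kQ_{\omega_k}(x_k,y_k)<0,\qquad\sum_k\operatorname{Re}[(1-e^{\mathrm i\omega_k\tau})v_k\bar y_k]\ge0\quad\text{for all }\tau\in\mathbf R.\tag{19}$$

**Proof.** If $R$ or $S$ is negative somewhere, it is negative at a nonzero rational. By (11) we can then take $N=1$ and $(v_1,y_1)=(1,0)$ or $(0,1)$, respectively.

So let $R,S\ge0$. Denote by $\Delta(\omega)$ the closed disc with centre $c(\omega)$ and radius $2\sqrt{R(\omega)S(\omega)}$. Enumerate the nonzero rationals as $\omega_1,\omega_2,\dots$. Let $\mathcal N_0\subset\mathcal N$ consist of the finite sums $\sum\mu_l(1-e^{\mathrm i\omega\tau_l})$ with $\mu_l\ge0$. Let $K_N\subseteq\mathbf C^N$ be the closure of the convex cone $\{(\psi(\omega_k))_{k\le N}:\psi\in\mathcal N_0\}$.

We claim that $K_N$ is disjoint from $\prod_{k\le N}\Delta(\omega_k)$ for some $N$. Otherwise, a diagonal argument gives a sequence in $\mathcal N_0$ converging at every rational to a function $\psi$ with $\psi(\omega)\in\Delta(\omega)$. This function is bounded on bounded sets. It tends to $0$ as $\omega\to0$, since $c(0)=R(0)=0$.

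Every member of $\mathcal N_0$ satisfies

$$|\psi(\omega+\sigma)-\psi(\omega)|\le|\psi(\sigma)|+2\sqrt{\operatorname{Re}\psi(\omega)\operatorname{Re}\psi(\sigma)}.$$

This follows from $1-AB=(1-A)+(1-B)-(1-A)(1-B)$, the equality $|1-A|^2=2\operatorname{Re}(1-A)$ for $|A|=1$, and the Cauchy–Schwarz inequality. The estimate passes to the limit at rational arguments. So $\psi$ is uniformly continuous on bounded sets of rationals and extends continuously to $\mathbf R$.

Positive definiteness of $e^{-s\psi}$ is preserved both by the limit and by the extension. By Bochner's theorem, $\psi\in\mathcal N$. By continuity, $\psi$ satisfies (12). This contradicts the hypothesis and proves the claim.

Strict separation of the closed cone from the compact product of discs gives $\zeta_1,\dots,\zeta_N\in\mathbf C$ such that $\sum\operatorname{Re}(\psi(\omega_k)\zeta_k)\ge0$ for $\psi\in\mathcal N_0$, and

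$$\sum_k\Big(\operatorname{Re}(c(\omega_k)\zeta_k)+2\sqrt{R(\omega_k)S(\omega_k)}\,|\zeta_k|\Big)<0.$$

The infimum of $R|v|^2+S|y|^2$ subject to $v\bar y=\zeta$ is $2\sqrt{RS}\,|\zeta|$. Choose $v_k,y_k$ with $v_k\bar y_k=\zeta_k$ that come sufficiently close to these infima. Then (19) follows from (11). ∎

**Proof of Theorem 2.** In part 1) there is $a\in(0,\alpha L)$ for which no $\psi\in\mathcal N$ satisfies (10). The construction uses only this fact.

*The curve.* We add two terms to the family given by Lemma 3.

First choose a small rational $\omega_{N+1}>0$ with $\operatorname{Re}p_{\omega_{N+1}}<1$, which is possible because $\beta_2>0$. Take $y_{N+1}=0$ and a small $x_{N+1}>0$.

Next take $\omega_0=0$ and a small $y_0>0$. Choose $x_0$ so that $\sum_{k=0}^{N+1}\operatorname{Re}(v_k\bar y_k)=0$. Since $Q_0(x_0,y_0)=y_0^2/a$ for every $x_0$, both relations (19) persist.

In $\mathbf E^n=\mathbf C^{N+2}$ define

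$$x(t)=(x_ke^{\mathrm i\omega_kt})_k,\qquad y(t)=(y_ke^{\mathrm i\omega_kt})_k,\qquad z(t)=p(d/dt)x(t)=x(t)+Bx(t),$$

where $B=\operatorname{diag}(p_{\omega_k}-1)$. These curves have a common period, and their norms and mutual scalar products are constant. The curve $x(t)$ is nonconstant, and its range $\Gamma$ does not contain $0$. Our choices give

$$\langle y,x\rangle=\|y\|^2/a,\qquad\langle y(t),x(t)-x(t+\tau)\rangle\ge\frac1{2a}\|y(t)-y(t+\tau)\|^2,\tag{20}$$

$$\langle z,z-x+y\rangle=W_a(x,Bx,y)=\sum_kQ_{\omega_k}(x_k,y_k)<0.\tag{21}$$

*The objective.* Prescribe the value $0$ and gradient $0$ at the origin. At $x(t)$ prescribe the value $\|y\|^2/(2a)$ and gradient $y(t)$. By (20), these data are well defined and satisfy (7) with $M=a$. Let $\phi$ be a convex extension with $a$-Lipschitz gradient, and put

$$J(u)=\alpha^{-1}\big(\phi(u)+\tfrac\sigma2\|u\|^2\big),\qquad\nu(t)=x(t)-\alpha J'(x(t))-z(t).$$

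For small $\sigma>0$, the function $J$ is strongly convex, $J'$ is $L$-Lipschitz, and $J'(0)=0$. By (21), we may also assume that $\langle\nu(t),z(t)\rangle>0$.

*One constraint.* Let $\Pi$ be the orthogonal projection onto the last complex coordinate. On $\Gamma$ the norm $\|\Pi u\|$ is constant, and $\langle\Pi u,Bu\rangle=-\rho$ for a constant $\rho>0$.

Fix a time $s$ and a vector $b$ with $\langle b,z(s)\rangle>0$. For $\varepsilon>0$ define

$$\begin{aligned}f(u)&=\langle b,u-z(s)\rangle+\varepsilon\big(1+\|u-x(s)\|^2\big),\\\Phi(u)&=f(u)+\langle f'(u),Bu\rangle,\\G(u)&=f'(u)+\rho^{-1}\max\{\Phi(u),0\}\,\Pi u.\end{aligned}$$

For $u,\tilde u\in\Gamma\cup\{0\}$ we have $\langle\Pi u,u-\tilde u\rangle\ge0$, and therefore

$$f(\tilde u)-f(u)-\langle G(u),\tilde u-u\rangle\ge\varepsilon\|\tilde u-u\|^2.$$

The map $G$ is Lipschitz on bounded sets, so (7) holds on $\Gamma\cup\{0\}$ for some $M$. Hence there is a convex function $g$ with Lipschitz gradient such that $g=f$ and $g'=G$ on this set.

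For small $\varepsilon$ we have $g(0)<0$. For all $t$,

$$g(x(t))+\langle g'(x(t)),z(t)-x(t)\rangle=\min\{\Phi(x(t)),0\}\le0.\tag{22}$$

Since $\Phi(x(s))=\varepsilon>0$, the left-hand side of (22) vanishes for all $t$ near $s$. Also, $g'(x(s))=b+\varepsilon\rho^{-1}\Pi x(s)$.

*The family of constraints.* The hyperplane through $\nu(s)$ orthogonal to $z(s)$ does not contain the origin. Choose in it an $(n-1)$-dimensional simplex with barycentre $\nu(s)$. Its vertices $b_1,\dots,b_n$ are linearly independent and satisfy $\langle b_l,z(s)\rangle>0$.

Construct a constraint for each $b_l$, with $\varepsilon$ sufficiently small. For $t$ in an open interval around $s$, all $n$ linearized constraints are active at $z(t)$. By continuity, on a possibly smaller interval, $\nu(t)$ is a combination of their gradients with positive coefficients. Finitely many such intervals cover a period. Let $g_1,\dots,g_m$ be all the corresponding constraints.

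By (22), $z(t)\in U(x(t))$ for every $t$. By construction, $\nu(t)$ lies in the normal cone of $U(x(t))$ at $z(t)$. Thus

$$p(d/dt)x(t)=z(t)=P_{U(x(t))}[x(t)-\alpha J'(x(t))],$$

so $x(t)$ is a trajectory. Multiplying the $g_i$ by a small positive number makes their gradients $L$-Lipschitz and leaves (4) unchanged. This proves part 1).

For part 2), we distinguish three cases.

- If $p$ has a root $\xi$ with $\operatorname{Re}\xi\ge0$, take $m=0$, $J=0$, $U_0=\{0\}\subset\mathbf C$ and $u=e^{\xi t}$. Note that $\xi\ne0$.
- If $p_\omega=1$ for some $\omega\ne0$, take $m=0$, $J=0$, $U_0=\mathbf C$ and $u=e^{\mathrm i\omega t}$.
- Otherwise, since $\beta_2\ne1$, there is $\omega\ne0$ with $R(\omega)\le0$ and $p_\omega\ne1$. At this point (10) would imply $R(\omega)=0$ and $p_\omega=1+\psi(\omega)$. Then $|p_\omega|^2=\operatorname{Re}p_\omega\ge1$, which forces $p_\omega=1$. So (10) fails for all $a>0$ and $\psi\in\mathcal N$, and the construction above applies. ∎

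## 5. THE VALUE OF THE CRITICAL STEP

**Theorem 3.**

1) For every admissible $p$ we have $a_0\le4(1-\beta_2)$ and

$$0<a_0\le a_*\le\inf_{\operatorname{Re}p_\omega<0}\frac{R(\omega)}{-\operatorname{Re}p_\omega}<\infty.\tag{23}$$

2) For $r=2$, the polynomial $p$ is admissible exactly when $\beta_2<1$, and then $a_*=(1+\beta_2^{-1/2})^2$.

3) Let $r=4$, $0<\kappa\le1/3$, and

$$\beta_2=\frac{5+\kappa}{36},\qquad\beta_3=\frac1{108},\qquad\beta_4=\frac\kappa{1296}.$$

Then $p$ is admissible and $a_*=9$.

4) Let $q$ be a real polynomial of degree $r-1$ with $q(0)=1$, all of whose roots have negative real parts. For small $\varepsilon>0$, the polynomial $p(\xi)=1+\xi q(\varepsilon\xi)$ is admissible, and $C_1/\varepsilon\le a_*\le C_2/\varepsilon$ with positive constants depending only on $q$.

**Proof.** 1) The bounds on $a_0$ follow from (8) and from letting $\omega\to0$ in (9). Condition (12) forces $S\ge0$, which gives the upper bound on $a_*$. This bound is finite because the argument of $p_\omega$ increases from $0$ to $r\pi/2\ge\pi$ on $[0,\infty)$.

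2) Here $R=\omega^2(1-\beta_2+\beta_2^2\omega^2)$, and the roots of $p$ always have negative real parts. Let $b=\sqrt{\beta_2}<1$, $\gamma=b^2(1-b)/(1+b)$ and $\psi=\mathrm i\omega+\gamma\omega^2$. By the Cauchy–Schwarz inequality, the quotient in (9) satisfies

$$\frac{4(1-b^2+b^4\omega^2)(1+\gamma\omega^2)}{(b^2+\gamma)^2\omega^2}\ge\frac{4\big(\sqrt{(1-b^2)\gamma}+b^2\big)^2}{(b^2+\gamma)^2}=\Big(1+\frac1b\Big)^2.$$

The quotient in (23) takes this same value at $b^2\omega^2=1+1/b$.

3) Put $t=\omega^2/36$ and $\psi=\frac23\mathrm i\omega+\frac1{12}\omega^2$. Then $p_\omega=1-(5+\kappa)t+\kappa t^2+\mathrm i\omega(1-t/3)$, and expansion gives

$$4R(1+3t)-9|p_\omega-1-\psi|^2=t(t-1)^2\big[12\kappa^2t^2+(48-120\kappa-5\kappa^2)t+88-4\kappa\big].$$

All coefficients in the bracket are positive. At $t=1$ we have $p_6=-4+4\mathrm i$ and $R(6)=36$. Hence $R>0$ for $\omega\ne0$.

For $r=4$, the Hurwitz criterion for the roots to have negative real parts is

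$$\beta_2\beta_3>\beta_4+\beta_3^2.\tag{24}$$

Here it reduces to $\kappa<7/3$, so $p$ is admissible. The identity above gives $a(\psi)\ge9$, and (23) at $\omega=6$ gives $a_*\le9$.

4) One root of $\varepsilon p(\xi/\varepsilon)=\varepsilon+\xi q(\xi)$ equals $-\varepsilon+O(\varepsilon^2)$, and the others tend to the roots of $q$. Put $\eta=\varepsilon\omega$. The function $\operatorname{Im}q(\mathrm i\eta)/(\eta|q(\mathrm i\eta)|^2)$ is bounded. Thus, for small $\varepsilon$,

$$R(\omega)/\omega^2=|q(\mathrm i\eta)|^2-\varepsilon\operatorname{Im}q(\mathrm i\eta)/\eta\ge\tfrac12|q(\mathrm i\eta)|^2,$$

and $p$ is admissible. For $\psi=\mathrm i\omega+\varepsilon\omega^2$ we have $1+\operatorname{Re}\psi\ge\eta^2/\varepsilon$ and

$$|p_\omega-1-\psi|=|\omega|\,|q(\mathrm i\eta)-1+\mathrm i\eta|\le C|\omega\eta|\,|q(\mathrm i\eta)|.$$

So $a(\psi)\ge2/(C^2\varepsilon)$.

For the upper bound, fix $\eta>0$ with $\operatorname{Im}q(\mathrm i\eta)>0$ and use (23) at $\omega=\eta/\varepsilon$. There $R=O(\varepsilon^{-2})$ and $-\operatorname{Re}p_\omega=\eta\operatorname{Im}q(\mathrm i\eta)/\varepsilon-1$. ∎

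We now compare these results with [13]. For $r=4$,

$$R(\omega)/\omega^2=(1-\beta_2)+(\beta_2^2-2\beta_3+\beta_4)\omega^2+(\beta_3^2-2\beta_2\beta_4)\omega^4+\beta_4^2\omega^6.$$

With $a=\alpha_1L_0$, and with one sign corrected as explained below, the inequalities of [13] are

$$1-a>\beta_2,\qquad(1-a)\beta_2^2+\beta_4>2\beta_3,\qquad(1-a)\beta_3^2-2\beta_2\beta_4>0,$$

$$\beta_2>\tfrac32\beta_3+\beta_3\beta_4,\qquad\beta_2\beta_3>3\beta_4+\beta_2\beta_4^2.$$

The last two imply (24). The first three give, for $\omega\ne0$,

$$R(\omega)>a(\omega^2+\beta_2^2\omega^4+\beta_3^2\omega^6+\beta_4^2\omega^8)\ge a|p_\omega-1|^2.$$

So $p$ is admissible and $a_*\ge a_0\ge4a$. The coefficients in [13] are monotone, hence of bounded variation. The weight $\beta_2''-\beta_3'''+\beta_4^{(4)}$ in the integral estimate of [13] is integrable under the hypotheses made there, so that estimate follows from the boundedness of $u$.

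Theorem 1 therefore contains the corrected theorem of [13] and enlarges its range of steps at least fourfold. For $\kappa=1/4$ in part 3) of Theorem 3, the five inequalities amount to $a<61/441$, while the exact bound for constant steps is $9$.

In the text of [13] available to us, the third inequality has $+2\beta_2\beta_4$. This must be a misprint. The constants $(\beta_2,\beta_3,\beta_4)=(0.9999,\,0.592,\,0.185)$ satisfy all five inequalities in that form when $a$ is small. But $R(\omega)<0$ at $\omega^2=1/3$, so Theorem 2 gives a periodic trajectory.

## 6. CONCLUSION

For admissible constant coefficients, the number $a_*$ in (9) separates the normalized steps that work for all problems considered here from those for which some problem has a periodic trajectory. By part 4) of Theorem 3, at every order any prescribed value of $\alpha L_0$ is allowed for suitable small coefficients. Convergence persists for convergent steps and for coefficients of bounded variation, without differentiability or monotonicity.

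We have not settled the borderline cases $\alpha L_0=a_*$ and $\beta_2=1$. The exact bound also remains open for a fixed number of variables or constraints, and for steps that have no limit.
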